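\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Convergence Rates of Spectral Deconfounding for Sparse Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheidegger, Guo and B\"uhlmann showed that a group lasso on spectrally transformed data estimates a high-dimensional sparse additive model despite dense hidden confounding. We give a short proof of their general error bound, of their lower bounds on the compatibility constant, and of the resulting convergence rate. The main new step is a deterministic inequality: up to an explicit factor, the trim transformation shrinks no vector more than the projection that removes the true confounders. Hence there is no need to show that principal components recover the confounders, which is the most technical part of the original argument. The three conditions on the loading matrix that served this purpose can be dropped.
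\end{abstract}

\section{Introduction}
A variable that is not recorded, but influences the covariates as well as the response, biases a regression however large the sample is. Scheidegger, Guo and B\"uhlmann \cite{SGB} studied this problem in the model
\begin{equation}\label{eq_Model}
Y=f^0(X)+H^T\psi+e,\qquad X=\Psi^TH+E,
\end{equation}
where $X\in\R^p$ and $Y\in\R$ are observed, $H\in\R^q$ is hidden, and $f^0$ is additive with $s$ nonzero components. Their estimator is a group lasso whose residuals are multiplied by the trim transformation $Q$ of \cite{CBM}. Their main theorem \cite[Theorem 1 and Corollary 3]{SGB} bounds its error in terms of a compatibility constant $\tau_n$. For Gaussian designs, they then bound $\tau_n$ from below \cite[Theorems 5 and 6]{SGB} and deduce the rate $s^2(\log p/n)^{2/5}$ from $n$ observations \cite[Corollary 9]{SGB}. Since the error bound is informative only together with a bound on $\tau_n$, we reprove this entire chain, under the same or weaker assumptions.

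\subsection{Review of the Original Proof}
Most of the work in \cite{SGB} concerns $\tau_n$. First, $Q$ is compared with the projection that removes the top $q$ principal components of the design. Second, these components are shown to approximate the confounders, up to an almost orthogonal matrix, with error $o_P(1/s)$. This takes eight high-probability events, several results from \cite{GCB} and three conditions on $\Psi$. Third, the approximation error is carried through the quadratic form that defines $\tau_n$. Fourth, sample moments are replaced by population moments. Finally, the population problem is solved by a joint Hermite expansion and a bound from \cite{GZ} on entrywise powers of a correlation matrix.

\subsection{Additional Related Work}
For linear models, the compatibility constant of the trimmed design is studied in \cite{CBM,GCB}. Wang and Shah \cite{WS} prove a restricted eigenvalue condition for a linear predictor with a nonlinear link, under a lower bound on the factor strength. R\"ucker, Vogt and Linton \cite{RVL} prove one for additive panel models with an estimated factor projection, again drawing on \cite{GZ}. Nava, B\"uhlmann and Sigrist \cite{NBS} combine spectral losses with boosting. These works treat other estimators, and we know of no earlier simplification of \cite{SGB}.

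Several of our tools are borrowed. The deterministic part of the error bound is the usual lasso argument for a misspecified model, see \cite[Chapter 6]{BvdG} and \cite{CBM,SGB}. The Gaussian linearization that controls the noise comes from \cite{HKZ}, and the penalty level it gives is familiar for the group lasso \cite{LPGT}. The entrywise comparison of Gram matrices is standard \cite{vdGB} and is also used in \cite{SGB}. Lemma \ref{lem_Compare} rests on two known objects: the Lava transformation \cite{CHL,CBM}, written as in \cite{NBS}, and the oracle projection of the panel data literature, see \cite[Section 3.1]{RVL}. Splitting independent noise off a Gaussian vector is a classical device, and the unconfounded case of Theorem \ref{thm_Pop} is due to Guo and Zhang \cite{GZ}.

\subsection{Our Contribution and Outline}
The proof differs from the original in three places.
\begin{enumerate}
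\item A three-line matrix inequality (Lemma \ref{lem_Compare}) and the standard bounds on Gaussian singular values replace the first three steps above. The confounders are never estimated, not even within the proof.
\item One application of the law of total variance reduces the population problem to Gebelein's inequality for two Gaussian variables, and gives the same constant as in \cite{SGB}.
\item In the error bound, one moment generating function treats the intercept and all groups, without the Hanson--Wright, Hoeffding and trace inequalities. One variational argument replaces both Woodbury calculations.
\end{enumerate}
No result of \cite{SGB}, \cite{GCB} or \cite{GZ} is used. We rely only on the four classical facts stated in Appendix \ref{sec_Facts}. Section \ref{sec_Method} defines the estimator, Section \ref{sec_Theory} states the results, and the remaining appendices contain the complete proofs.

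\subsection{Notation and Conventions}
For $u,v\in\R^n$, let $\langle u,v\rangle_n=u^Tv/n$ and $\|v\|_n=\|v\|_2/\sqrt n$, and let $\bar v$ be the mean of the entries of $v$. For a function $g$, the vector of its sample values is $\mathbf g$, and $\|g\|_{L_2}^2=\E[g(X)^2]$. If $g$ depends on the data, it is held fixed in such expectations. The singular values of a matrix are $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$, the semidefinite order is $\preceq$, and $\|Z\|_{\psi_2}=\inf\{t>0:\E\exp(Z^2/t^2)\le2\}$. Limits refer to $n\to\infty$, and \emph{with high probability} means with probability $1-o(1)$. The symbols $\lesssim$ and $\asymp$ hide factors independent of $n$, and $a_n\ll b_n$ means $a_n/b_n\to0$. Throughout, $s\ge1$, $p\ge3$ and $1\le q\le p$.

\section{Model and Method}\label{sec_Method}
In \eqref{eq_Model}, let $f^0(X)=\beta_0^0+\sum_{j\in\mathcal T}f_j^0(X_j)$ with $|\mathcal T|=s$ and $\E[f_j^0(X_j)]=0$, and put $f_j^0=0$ for $j\notin\mathcal T$. Stacking $n$ independent copies gives
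$$\mathbf Y=\mathbf f^0+\mathbf H\psi+\mathbf e,\qquad \mathbf X=\mathbf H\Psi+\mathbf E.$$
Write $\mathbf X\mathbf X^T=U\diag(d_1^2,\ldots,d_n^2)U^T$ with $U$ orthogonal and $d_1\ge\cdots\ge d_n\ge0$. Fix $\rho\in(0,1)$, and let $k=\lfloor\rho\min(n,p)\rfloor$ and $d=d_k$, taken to be positive as in \cite{SGB}. The trim transformation is
$$Q=U\diag\big(d/\max(d,d_l),\ l=1,\ldots,n\big)U^T.$$
It is symmetric and invertible, with $\|Q\|_{op}\le1$ and $\|Q\mathbf X\|_{op}=d$.

For each $j$, let $\phi_j=(\phi_j^1,\ldots,\phi_j^K)^T$ be a vector of basis functions. The estimator $\hat f=\hat\beta_0+\sum_j\hat f_j$ is any minimizer of
\begin{equation}\label{eq_Opt}
\|Q(\mathbf Y-\mathbf f)\|_n^2+\lambda\sum_{j=1}^p\|\mathbf f_j\|_n
\end{equation}
over the functions
\begin{equation}\label{eq_Form}
f(x)=w_0+\sum_{j=1}^pf_j(x_j),\qquad f_j=\phi_j^Tw_j,\quad w_0\in\R,\ w_j\in\R^K.
\end{equation}
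Let $f_j^\ast$ be a fixed approximation of $f_j^0$ in the span of $\phi_j$, with $f_j^\ast=0$ for $j\notin\mathcal T$. The effect of the confounding is measured by
$$b=\E[XX^T]^{-1}\Psi^T\psi\qquad\text{and}\qquad\omega=\frac{\|\psi\|_2}{\sqrt{1+\lambda_q(\Psi)^2}}.$$

\subsection{Some Intuition}
The transformation $Q$ has two tasks: it should shrink the confounding term $\mathbf Xb$, and it should preserve sparse additive signals. Only the first task requires strong factors. Indeed, $Q$ shrinks strongly only those directions in which $\mathbf X$ is much larger than $d$. Orthogonally to the columns of $\mathbf H$, the matrix $\mathbf X$ agrees with $\mathbf E$, whose norm is of order $d$. So $Q$ preserves the part of a signal that $\mathbf H$ cannot explain, whether or not the spectrum of $\mathbf X$ reveals $\mathbf H$. This part is substantial, because each covariate contains some Gaussian noise that is independent of everything else.

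\section{Theory}\label{sec_Theory}
Assumptions \ref{ass_Model}--\ref{ass_Gauss} correspond to those with the same numbers in \cite{SGB}.

\begin{assumption}\label{ass_Model}
(1) $H$ and $E$ are centered and square integrable, $\E[EH^T]=0$ and $\E[HH^T]=I_q$.
(2) Almost surely, $\E[e|X]=0$ and $\E[\exp(e^2/C_0^2)|X]\le2$ for a constant $C_0>0$.
(3) $q\ll\min(n,p)$.
\end{assumption}

\begin{assumption}\label{ass_Sigma}
The eigenvalues of $\Sigma_E=\E[EE^T]$ lie in a fixed interval $[c,C]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass_Unity}
For every $j$, $\sum_{l=1}^K\phi_j^l=1$ on the support of $X_j$.
\end{assumption}

Fix any $M>1$; the proof in \cite{SGB} uses $M>2$. Let $\mathcal F^n$ consist of the functions \eqref{eq_Form} with $\bar{\mathbf f}_j=0$ for all $j$ and
$$\sum_{j\notin\mathcal J}\|\mathbf f_j\|_n\le M\Big(|w_0|+\sum_{j\in\mathcal J}\|\mathbf f_j\|_n\Big)\quad\text{for some }\mathcal J\subset\{1,\ldots,p\}\text{ with }|\mathcal J|\le s.$$
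The sample compatibility constant is
$$\tau_n=\inf_{f\in\mathcal F^n}\frac{\|Q\mathbf f\|_n^2}{w_0^2+\sum_{j=1}^p\|\mathbf f_j\|_n^2}.$$
Here and below, infima exclude vanishing denominators. We can now state the main theorem.

\begin{theorem}\label{thm_Main}
Let Assumptions \ref{ass_Model}--\ref{ass_Unity} hold. There is a constant $A$, depending only on $M$, such that if
\begin{equation}\label{eq_Lambda}
\lambda\ge AC_0\sqrt{\frac{K+\log p}{n}}\qquad\text{and}\qquad\lambda\gg\omega,
\end{equation}
then with high probability
\begin{equation}\label{eq_Main}
|\beta_0^0-\hat\beta_0|+\sum_{j=1}^p\|\mathbf f_j^\ast-\hat{\mathbf f}_j\|_n\lesssim r_n:=\frac{s\lambda}{\tau_n}+\frac{\|Q\mathbf Xb\|_n^2}{\lambda}+\Delta_n+\frac{\Delta_n^2}{\lambda},
\end{equation}
where $\Delta_n=\sum_{j\in\mathcal T}\big(\|\mathbf f_j^\ast-\mathbf f_j^0\|_n+|\bar{\mathbf f}_j^0|\big)$, and $r_n=\infty$ if $\tau_n=0$.
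\end{theorem}

The remainder $r_n$ is exactly that of \cite[Theorem 1]{SGB}. The penalty there is
\begin{equation}\label{eq_LambdaOld}
\lambda=A'C_0\sqrt{K\log p/n}+\lambda_2\quad\text{with }A'\text{ large and }\lambda_2\gg\omega,
\end{equation}
which satisfies \eqref{eq_Lambda} because $K+\log p\le2K\log p$. For the out-of-sample version, let $\Sigma_j=\E[\phi_j(X_j)\phi_j(X_j)^T]$ and let $\hat\Sigma_j$ be the corresponding sample average.

\begin{assumption}\label{ass_Out}
With high probability, $\max_j\lambda_{\max}(\Sigma_j)/\lambda_{\min}(\hat\Sigma_j)\lesssim1$.
\end{assumption}

\begin{corollary}\label{cor_Out}
Under Assumptions \ref{ass_Model}--\ref{ass_Out} and \eqref{eq_Lambda}, with high probability
$$|\beta_0^0-\hat\beta_0|+\sum_{j=1}^p\|f_j^\ast-\hat f_j\|_{L_2}\lesssim r_n.$$
\end{corollary}
Both results are proved in Appendix \ref{sec_ProofMain}.

\subsection{The Compatibility Constant}\label{sec_CC}
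The following lemma holds for every realization of the data and every $\Psi$.

\begin{lemma}\label{lem_Compare}
For all $v\in\R^n$,
$$\min_{a\in\R^q}\|v-\mathbf Ha\|_n^2\le\Big(1+\frac{\|\mathbf E\|_{op}^2}{d^2}\Big)\|Qv\|_n^2.$$
\end{lemma}

For $v=\mathbf f$, the expression minimized on the left is an ordinary average of independent terms. It leads directly to the population compatibility constant of \cite{SGB},
$$\tau_0=\inf\frac{\E\big[(w_0+\sum_jf_j(X_j)-H^Ta)^2\big]}{w_0^2+\sum_j\E[f_j(X_j)^2]},$$
where the infimum runs over $w_0\in\R$, $a\in\R^q$ and all square integrable $f_j$ with $\E[f_j(X_j)]=0$. Constant functions show that $\tau_0\le1$.

\begin{assumption}\label{ass_Gauss}
$H$ and $E$ are jointly Gaussian.
\end{assumption}

\begin{assumption}\label{ass_Basis}
We have $\max_{j,l}\|\phi_j^l(X_j)\|_{\psi_2}\lesssim1$ and, with $\mu_n=\min_j\lambda_{\min}(\hat\Sigma_j)$,
$$s\Big(q+\frac K{\mu_n}\Big)\sqrt{\frac{\log(Kp)}n}=o_P(1).$$
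\end{assumption}

Assumption \ref{ass_Basis} follows from Assumptions 6(1), 7(1) and 7(2) of \cite{SGB}. We do not need their Assumption 7(3). Nor do we need their Assumptions 6(2)--(4), which restrict the condition number, the smallest singular value and the entries of $\Psi$.

\begin{theorem}\label{thm_CC}
Let Assumptions \ref{ass_Model}(1), \ref{ass_Sigma}, \ref{ass_Gauss} and \ref{ass_Basis} hold. If $\tau_0\gtrsim1$, then $\tau_n\gtrsim\tau_0$ with high probability.
\end{theorem}

Let $\Lambda=\diag(\Var(X_j)^{-1/2},\ j=1,\ldots,p)$ and $\alpha=\lambda_{\min}(\Lambda\Sigma_E\Lambda)$. In the notation of \cite{SGB}, $\alpha=\lambda_{\min}(A_{\Psi,\Sigma_E})$.

\begin{theorem}\label{thm_Pop}
Under Assumptions \ref{ass_Model}(1) and \ref{ass_Gauss}, we have $\tau_0\ge\alpha$.
\end{theorem}
These three results are proved in Appendix \ref{sec_ProofCC}.

\subsection{The Remainder Term and the Final Rate}
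\begin{assumption}\label{ass_Approx}
Uniformly in $j\in\mathcal T$, $\|f_j^\ast-f_j^0\|_{L_2}\lesssim K^{-2}$ and $\|f_j^0\|_{L_2}\lesssim1$.
\end{assumption}

\begin{corollary}\label{cor_Rate}
Let Assumptions \ref{ass_Model}--\ref{ass_Approx} and \eqref{eq_Lambda} hold, and let $\alpha\gtrsim1$. With $\gamma_n=K^{-2}+n^{-1/2}$,
\begin{equation}\label{eq_General}
|\beta_0^0-\hat\beta_0|+\sum_{j=1}^p\|f_j^0-\hat f_j\|_{L_2}=O_P\Big(s\lambda+\frac{\omega^2\max(1,p/n)}{\lambda}+s\gamma_n+\frac{s^2\gamma_n^2}{\lambda}\Big).
\end{equation}
In particular, suppose that $n\lesssim p$, $\lambda_q(\Psi)\gtrsim\sqrt p$, $\|\psi\|_2\lesssim1$ and $K\asymp(n/\log p)^{1/5}$. Then the choice \eqref{eq_LambdaOld} with $\lambda_2=(\log p/n)^{2/5}$ satisfies \eqref{eq_Lambda}, and the error is
$$O_P\big(s^2(\log p/n)^{2/5}\big).$$
\end{corollary}
The last statement contains \cite[Corollary 9]{SGB}.\footnote{That corollary is printed with $K\asymp(n/\log p)^{2/5}$. The intended exponent is $1/5$, as in the introduction and at the start of Section 3 of \cite{SGB}. Indeed, Assumption \ref{ass_Unity} gives $\mu_n\le1/K$, so their Assumption 7(2) forces $K\ll(n/\log p)^{1/4}$.} Appendix \ref{sec_ProofRate} gives the proof.

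\begin{remark}
The weaker hypotheses have two consequences. Let the assumptions for \eqref{eq_General} hold with $K\asymp n^{1/5}$, and let $\|\psi\|_2\lesssim1$. First, if $n\lesssim p$ and $\lambda_q(\Psi)\gtrsim\sqrt p$, then taking equality in \eqref{eq_Lambda} gives the rate $s\sqrt{\log p/n}+s^2n^{-2/5}$, with no logarithm in the nonparametric term. Second, if $p\asymp n$ and $s,q$ are fixed, every $\lambda\to0$ satisfying \eqref{eq_Lambda} gives consistency. Such a $\lambda$ exists whenever $\lambda_q(\Psi)\to\infty$, whereas \cite{SGB} assumes $\lambda_q(\Psi)^2\gg\sqrt p(\log p)^{3/2}$ in this regime.
\end{remark}

\section{Discussion}
Dense confounding is needed to make the bias small, and it enters \eqref{eq_General} only through $\omega$. It plays no role in the compatibility condition. Moreover, Lemma \ref{lem_Compare} does not use additivity. For any class of functions, it reduces a lower bound for the trimmed loss to one for least squares with observed confounders, which may help in the analysis of other spectrally deconfounded methods. We have not improved the dependence of the rate on $s$, and Theorem \ref{thm_Pop} still requires a Gaussian design.

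\appendix

\section{Classical Facts}\label{sec_Facts}
\begin{description}
\item[(F1)] If $\E Z=0$ and $\|Z\|_{\psi_2}\le C_0$, then $\E\exp(tZ)\le\exp(\sigma^2t^2/2)$ for all $t\in\R$, where $\sigma$ is an absolute multiple of $C_0$ \cite[Proposition 2.5.2]{V}.
\item[(F2)] (Bernstein's inequality.) Let $(Z_i,Z_i')$ be i.i.d.\ pairs whose entries have $\psi_2$-norm at most $C_1$. There is $c_1>0$, depending only on $C_1$, such that for all $t>0$ \cite[Sections 2.7 and 2.8]{V}
$$\Prob\Big(\Big|\frac1n\sum_{i=1}^nZ_iZ_i'-\E[Z_1Z_1']\Big|>t\Big)\le2\exp\big(-c_1n\min(t,t^2)\big).$$
\item[(F3)] Let $m\ge l$ and $t>0$. With probability at least $1-2\exp(-t^2/2)$, all $l$ singular values of an $m\times l$ matrix with independent standard Gaussian entries are within $\sqrt l+t$ of $\sqrt m$ \cite[Theorem II.13]{DS}.
\item[(F4)] (Gebelein's inequality.) If $Z$ and $Z'$ are jointly Gaussian real variables with correlation $\varrho$, then $\Var(\E[g(Z)|Z'])\le\varrho^2\Var(g(Z))$ whenever $\E[g(Z)^2]<\infty$ \cite{G,L}.
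\end{description}

\section{Proofs of Theorem \ref{thm_Main} and Corollary \ref{cor_Out}}\label{sec_ProofMain}
\subsection{Proof of Theorem \ref{thm_Main}}
Let $\theta=(M-1)/(M+2)\in(0,1)$, so that $M=(1+2\theta)/(1-\theta)$.

\paragraph{The confounding.} By its definition, $b$ minimizes
$$J(u)=\E[(H^T\psi-X^Tu)^2]=\|\psi-\Psi u\|_2^2+u^T\Sigma_Eu.$$
Taking $u=0$ gives $J(b)\le\|\psi\|_2^2$. Also $\lambda_q(\Psi)^2J(b)\le C\|\psi\|_2^2$: this is trivial if $\lambda_q(\Psi)=0$, and otherwise we take the shortest solution $u$ of $\Psi u=\psi$. Adding the two bounds yields
\begin{equation}\label{eq_B}
c\|b\|_2^2\le J(b)\le(1+C)\omega^2.
\end{equation}

\paragraph{The noise.} Let $\Pi_j$ be the orthogonal projection of $\R^n$ onto the span of the $K$ vectors of sample values of $\phi_j^1,\ldots,\phi_j^K$. Let $\zeta\sim\mathcal N(0,I_n)$ be independent of the data. Given $\mathbf X$, the matrices $Q$ and $\Pi_j$ are fixed, and the entries of $\mathbf e$ are independent and satisfy (F1). With all expectations conditional on $\mathbf X$,
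$$\E\exp\Big(\frac{\|\Pi_jQ^2\mathbf e\|_2^2}{4\sigma^2}\Big)=\E\exp\Big(\frac{\zeta^T\Pi_jQ^2\mathbf e}{\sqrt2\sigma}\Big)\le\E\exp\Big(\frac{\|\Pi_j\zeta\|_2^2}4\Big)\le2^{K/2}.$$
The equality follows by integrating over $\zeta$. The first inequality follows by integrating over $\mathbf e$ and using $\|Q\|_{op}\le1$. The last holds because $\|\Pi_j\zeta\|_2^2$ is chi-squared with at most $K$ degrees of freedom. By Markov's inequality and a union bound, $\max_j\|\Pi_jQ^2\mathbf e\|_2^2\le4\sigma^2(K+2\log p)$ with probability at least $1-1/p$, and $p\to\infty$ by Assumption \ref{ass_Model}(3).

Put $\epsilon=\mathbf e+\mathbf H\psi-\mathbf Xb$. By \eqref{eq_B} and \eqref{eq_Lambda}, the unconditional mean of $\|\epsilon-\mathbf e\|_n^2$ is $J(b)\ll\lambda^2$. Hence, for $A$ large enough, with high probability
\begin{equation}\label{eq_Noise}
2\max_j\|\Pi_jQ^2\epsilon\|_n\le\theta\lambda.
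\end{equation}
The rest of the proof is deterministic and takes place on this event.

\paragraph{The basic inequality.} By Assumption \ref{ass_Unity}, the span of each $\phi_j$ contains the constants. Each $\hat{\mathbf f}_j$ has mean zero, since moving a nonzero mean into the intercept would lower the penalty in \eqref{eq_Opt} and leave the loss unchanged. We compare $\hat f$ with $f^c=\beta_0^0+\sum_jf_j^c$, where $f_j^c=f_j^\ast-\bar{\mathbf f}_j^\ast$. Averaging and centering are both contractions for $\|\cdot\|_n$, so
\begin{equation}\label{eq_Center}
\sum_j\|\mathbf f_j^\ast-\mathbf f_j^c\|_n\le\Delta_n\qquad\text{and}\qquad\|\mathbf f^0-\mathbf f^c\|_n\le\Delta_n.
\end{equation}
Let $\delta=\hat{\mathbf f}-\mathbf f^c$ and $z=\mathbf Xb+\mathbf f^0-\mathbf f^c$, so that $\mathbf Y-\mathbf f^c=z+\epsilon$. Let
$$S=|\hat\beta_0-\beta_0^0|+\sum_{j\in\mathcal T}\|\hat{\mathbf f}_j-\mathbf f_j^c\|_n,\qquad S'=\sum_{j\notin\mathcal T}\|\hat{\mathbf f}_j\|_n.$$
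Every component of $\delta$, including the intercept, lies in the range of some $\Pi_j$. Thus \eqref{eq_Noise} gives $2\langle Q^2\epsilon,\delta\rangle_n\le\theta\lambda(S+S')$. The penalty of $f^c$ minus that of $\hat f$ is at most $\lambda(S-S')$. Since \eqref{eq_Opt} is no larger at $\hat f$ than at $f^c$, we obtain
\begin{equation}\label{eq_Basic}
\|Q(z-\delta)\|_n^2+(1-\theta)\lambda S'\le\|Qz\|_n^2+(1+\theta)\lambda S.
\end{equation}
Suppose that $\theta\lambda S>\|Qz\|_n^2$. Then the right side of \eqref{eq_Basic} is at most $(1+2\theta)\lambda S$. Hence $S'\le MS$, so $\hat f-f^c\in\mathcal F^n$, and by the Cauchy--Schwarz inequality
$$\frac{\tau_nS^2}{s+1}\le\|Q\delta\|_n^2\le2\|Qz\|_n^2+2\|Q(z-\delta)\|_n^2\le8\lambda S.$$
So in all cases $S\le8(s+1)\lambda/\tau_n+\|Qz\|_n^2/(\theta\lambda)$. Using \eqref{eq_Basic} once more to bound $S'$, we get
$$S+S'\lesssim\frac{s\lambda}{\tau_n}+\frac{\|Qz\|_n^2}{\lambda}.$$
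By \eqref{eq_Center}, $\|Qz\|_n\le\|Q\mathbf Xb\|_n+\Delta_n$, and the left side of \eqref{eq_Main} is at most $S+S'+\Delta_n$. \qed

\subsection{Proof of Corollary \ref{cor_Out}}
On the event of Assumption \ref{ass_Out}, every $g=\phi_j^Tw$ satisfies $\|g\|_{L_2}^2=w^T\Sigma_jw\lesssim w^T\hat\Sigma_jw=\|\mathbf g\|_n^2$, uniformly in $j$ and $w$. Apply this to $g=f_j^\ast-\hat f_j$ and use \eqref{eq_Main}. \qed

\section{Proofs for Section \ref{sec_CC}}\label{sec_ProofCC}
\subsection{Proof of Lemma \ref{lem_Compare}}
Let $P$ be the orthogonal projection onto the orthogonal complement of the columns of $\mathbf H$, so that $P\mathbf X=P\mathbf E$. In the basis $U$, the matrix $Q^{-2}$ is diagonal with entries $\max(1,d_l^2/d^2)$, so $Q^{-2}\preceq I_n+\mathbf X\mathbf X^T/d^2$. Therefore
$$\|PQ^{-1}\|_{op}^2=\|PQ^{-2}P\|_{op}\le1+\|P\mathbf X\|_{op}^2/d^2\le1+\|\mathbf E\|_{op}^2/d^2.$$
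Now use $\min_a\|v-\mathbf Ha\|_n=\|Pv\|_n=\|(PQ^{-1})Qv\|_n$. \qed

\subsection{Proof of Theorem \ref{thm_CC}}
\paragraph{Removing $Q$.} Let $N=\max(n,p)$. We first show that with high probability
\begin{equation}\label{eq_SV}
\|\mathbf E\|_{op}\le3\sqrt{CN}\qquad\text{and}\qquad d\ge\tfrac12(1-\sqrt\rho)\sqrt{cN}.
\end{equation}
The first bound is (F3) for $\mathbf E\Sigma_E^{-1/2}$ or its transpose, with $t=\sqrt N$. For the second, $\mathbf G=\mathbf X\,\E[XX^T]^{-1/2}$ has independent standard Gaussian entries, and $\mathbf X\mathbf X^T\succeq c\,\mathbf G\mathbf G^T$. So $d\ge\sqrt c\,\lambda_k(\mathbf G)$. Either $\mathbf G$ or $\mathbf G^T$ has $N$ rows, and keeping only its first $k\le\rho N$ columns cannot increase $\lambda_k$. Apply (F3) to this submatrix with $t=(1-\sqrt\rho)\sqrt N/2$.

By \eqref{eq_SV}, the factor in Lemma \ref{lem_Compare} is bounded. It therefore suffices to find $\xi=o_P(1)$ such that, on the event $\{\xi\le1\}$,
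\begin{equation}\label{eq_Goal}
\min_a\|\mathbf f-\mathbf Ha\|_n^2\ge\tau_0-5\xi\quad\text{for all }f\in\mathcal F^n\text{ with }w_0^2+\sum_j\|\mathbf f_j\|_n^2=1.
\end{equation}

\paragraph{Passing to the population.} Consider the $1+q+Kp\le3Kp$ variables $1$, $H_1,\ldots,H_q$ and $\phi_j^l(X_j)$. Let $\eta$ be the largest absolute difference between the sample mean and the expectation of a product of two of them, squares included. Since $\log(Kp)\ll n$, (F2) and a union bound give $\eta=O_P(\sqrt{\log(Kp)/n})$. Every linear combination $g$ of these variables, with coefficient vector $u$, satisfies
\begin{equation}\label{eq_Gram}
\big|\|\mathbf g\|_n^2-\E[g^2]\big|\le\eta\|u\|_1^2\qquad\text{and}\qquad|\bar{\mathbf g}-\E[g]|\le\eta\|u\|_1.
\end{equation}
Put
$$L=(1+M)\sqrt{s+1},\qquad R=L\big(1+\sqrt{K/\mu_n}+\sqrt{2q}\big),\qquad\xi=\eta R^2.$$
Assumption \ref{ass_Basis} gives $\xi=o_P(1)$. Suppose that $\xi\le1$, so that $\eta\le1/(2q)$.

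Let $f$ be as in \eqref{eq_Goal} and let $a$ attain the minimum. The cone condition and the Cauchy--Schwarz inequality give $|w_0|+\sum_j\|\mathbf f_j\|_n\le L$. Moreover, $\|w_j\|_1\le\sqrt{K/\mu_n}\,\|\mathbf f_j\|_n$. As $\mathbf Ha$ is an orthogonal projection of $\mathbf f$, \eqref{eq_Gram} gives
$$L^2\ge\|\mathbf Ha\|_n^2\ge\|a\|_2^2-\eta\|a\|_1^2\ge\|a\|_1^2/(2q).$$
Altogether, $|w_0|+\sum_j\|w_j\|_1+\|a\|_1\le R$.

Let $m_j=\E[f_j(X_j)]$. Since $\bar{\mathbf f}_j=0$, \eqref{eq_Gram} gives $\sum_j|m_j|\le\eta R\le\xi$. Using $|w_0|\le1$ and \eqref{eq_Gram} again,
$$\Big(w_0+\sum_jm_j\Big)^2+\sum_j\Var(f_j(X_j))\ge(w_0^2-2\xi)+\Big(\sum_j\|\mathbf f_j\|_n^2-\xi-\xi^2\Big)\ge1-4\xi.$$
Finally, apply the definition of $\tau_0$ with intercept $w_0+\sum_jm_j$ and components $f_j-m_j$:
$$\|\mathbf f-\mathbf Ha\|_n^2\ge\E[(f(X)-H^Ta)^2]-\xi\ge\tau_0(1-4\xi)-\xi\ge\tau_0-5\xi.$$
This is \eqref{eq_Goal}. \qed

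\subsection{Proof of Theorem \ref{thm_Pop}}
The diagonal entries of $\Lambda\Sigma_E\Lambda$ are at most $1$, so $\alpha\le1$. The vectors $H$ and $E$ are independent, and $\Sigma_E\succeq\alpha\Lambda^{-2}$. As $\tau_0$ depends only on their law, we may assume that $E=E'+V$, where
$$H,\qquad E'\sim\mathcal N(0,\Sigma_E-\alpha\Lambda^{-2}),\qquad V\sim\mathcal N(0,\alpha\Lambda^{-2})$$
are independent. Let $W=\Psi^TH+E'$, so that $X=W+V$. Given $(H,W)$, the coordinates of $X$ are independent, and the law of $X_j$ depends only on $W_j$. By the law of total variance,
\begin{align*}
\Var\Big(\sum_jf_j(X_j)-H^Ta\Big)&\ge\sum_j\E\big[\Var(f_j(X_j)|W_j)\big]\\
&=\sum_j\Big(\Var(f_j(X_j))-\Var(\E[f_j(X_j)|W_j])\Big)\ge\alpha\sum_j\Var(f_j(X_j)).
\end{align*}
The last step is (F4), since the squared correlation of $X_j$ and $W_j$ is $1-\alpha$. (If $\alpha=1$, then $W_j=0$ and the step is trivial.) For centered $f_j$, adding $w_0^2\ge\alpha w_0^2$ proves the claim. \qed

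\section{Proof of Corollary \ref{cor_Rate}}\label{sec_ProofRate}
We bound the terms of $r_n$. Theorems \ref{thm_CC} and \ref{thm_Pop} give $\tau_n\gtrsim1$ with high probability. For large $n$ we have $k>q$. Since $\mathbf X-\mathbf E$ has rank at most $q$, it follows that $\|Q\mathbf X\|_{op}=d\le d_{q+1}\le\|\mathbf E\|_{op}$. By \eqref{eq_B} and \eqref{eq_SV}, with high probability
$$\|Q\mathbf Xb\|_n^2\le\|\mathbf E\|_{op}^2\|b\|_2^2/n\lesssim\omega^2\max(1,p/n).$$
By Jensen's inequality, $\E[f_j^0(X_j)]=0$ and Assumption \ref{ass_Approx},
$$\E[\Delta_n]\le\sum_{j\in\mathcal T}\big(\|f_j^\ast-f_j^0\|_{L_2}+n^{-1/2}\|f_j^0\|_{L_2}\big)\lesssim s\gamma_n,$$
so $\Delta_n=O_P(s\gamma_n)$. Replacing $f_j^\ast$ by $f_j^0$ in Corollary \ref{cor_Out} costs a further $O(s\gamma_n)$. This proves \eqref{eq_General}.

For the last statement, let $t=(\log p/n)^{2/5}$. Then $\omega\lesssim p^{-1/2}\lesssim n^{-1/2}\ll t$, so \eqref{eq_Lambda} holds. Moreover, $\lambda\asymp t$, $\gamma_n\lesssim t$ and $\omega^2\max(1,p/n)\lesssim1/n\le t^2$. Hence each term on the right of \eqref{eq_General} is $O(s^2t)$. \qed

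\end{document}
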